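# Understanding the Price of Correct Coverage in Uncertainty Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Mei, Wang and Xiong showed that linear quantile regression under-covers when the dimension $d$ is a small fixed fraction of the sample size $n$, and they traced the bias to the estimation error of the slope. On the training distribution, refitting the intercept removes this bias. We ask how far any algorithm can remove it on test inputs that lie closer to the centre of the data.

We prove that in the same Gaussian linear model, a more accurate slope forces a *larger* coverage error. Among linear quantile functions whose slope has test error at most $t$, the local minimax coverage error is $n^{-\frac12\min\{1,t^2/\tau_\star^2\}+o(1)}$, where $\tau_\star$ is given by an entropy formula. On inputs contracted by a factor $\rho<1$, the most accurate linear quantiles therefore have coverage error $n^{-\rho^2/2+o(1)}$. This exponent does not depend on the noise distribution, the level or $d/n$. At the centre itself the rate is logarithmic, and we find its exact constant. We also show that for $\rho>0$, a nonlinear term of vanishing size removes the trade-off.

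## 1 Introduction

A learned upper quantile has two jobs. It should follow the dependence of the label on the input, and it should exceed a new label with a prescribed probability $\alpha$. The usual practice is to fit the best available predictor and then shift it until the coverage is right.

Bai et al. [2] explained why the shift is needed. In a Gaussian linear model with $d/n\to\kappa$, they proved that quantile regression has limiting coverage $\alpha-(\alpha-1/2)\kappa+o(\kappa)$. They identified the error of the slope as the main cause, and they computed the bias of the intercept. Later work corrects the coverage on the training distribution in this regime [12, 13].

This paper determines how far such corrections can go on other Gaussian test populations, such as the inputs on which half of the features sit at their mean. Prediction is easier on that population, but calibration turns out to be harder. Our contributions are as follows.

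- *We prove a sharp trade-off between accuracy and coverage* for all algorithms that output a linear quantile function (Section 3). The upper and lower bounds have the same exponent, and they hold around every smooth noise density with four moments.
- We determine how much of the intercept bias can be removed, including the exact constant (Section 4.1).
- We show that nonlinear quantile functions can have polynomially smaller coverage error than linear ones of the same accuracy, although the true quantile is linear (Section 4.2).
- Our main tool is an exact frequency threshold (Section 5). Regression data reveal the noise distribution below frequency $\sqrt{\log n}/\tau_\star$, while perturbations above that frequency can be hidden from every test.

### 1.1 Related work

**Correcting quantile regression.** Split conformal prediction gives coverage error $O_P(n^{-1/2})$ on the training distribution, for any slope [17, 19]. Duchi [8] bounds the sample-conditional coverage of quantile regression. Gibbs and Candès [12] and Gibbs, Cherian and Candès [13] study corrections in the proportional regime. These works analyze particular procedures, whereas our lower bounds apply to every way of fitting a linear quantile.

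**Coverage under covariate shift.** Weighted conformal prediction [18] handles a known shift, and sharp bounds for calibration under such shifts were recently obtained in [14, 16]. These guarantees depend on the likelihood ratio between test and training inputs. In our examples the two input laws are asymptotically singular, so calibration has to come from the linear model.

**Deconvolution.** The closest idea is due to El Karoui and Purdom [9]. They observe that out-of-sample residuals are the noise plus an independent Gaussian, propose to deconvolve them, and point to the logarithmic rates of Fan [10]. Our upper bounds use this idea. In the classical convolution model, polynomial rates for very smooth targets and exact bias-dominated constants are also known [5, 6]. Lower bounds for that model do not transfer to regression, because an algorithm also sees the design and can refit the slope as it likes. Fan, Shen, Wang and Wu [11] prove lower bounds for the different problem of learning the distribution of the coefficients.

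**Optimal estimation in high dimension.** Bean et al. [4] found the optimal convex M-estimator under log-concave noise. Barbier et al. [3] proved the replica formula for the Bayes-optimal error in generalized linear models. We use their theorem to identify $\tau_\star$.

## 2 Preliminaries

We observe $n$ independent samples from the model of [2],
$$y=w^\top x+z,\qquad x\sim\mathsf N(0,I_d),\qquad z\sim p\ \text{ independent of }x. \tag{1}$$
Both $w\in\mathbb R^d$ and the density $p$ are unknown. We write $F_p$ for the CDF of $p$, and $G$ for a standard Gaussian independent of everything else. Throughout, $\alpha\in(0,1)$ is fixed, $n\to\infty$ and $d/n\to\kappa\in(0,1)$. Estimators may be randomized.

**Coverage and accuracy.** A test input is drawn from $\mathsf N(0,\Sigma)$, and its label has the same conditional law as in (1). The matrix $\Sigma\succeq0$ is known and satisfies
$$\|\Sigma\|_{\rm op}=O(1),\qquad \operatorname{tr}(\Sigma)/d\to\rho^2 .$$
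Two examples are $\Sigma=\rho^2I_d$ and the projection onto a fraction $\rho^2$ of the coordinates. As in [2], $\operatorname{Coverage}(\hat f)$ is the probability that $y\le\hat f(x)$ on a test example, given the learned $\hat f$. For $\hat f(x)=\hat w^\top x+\hat b$, put $\operatorname{Err}(\hat w)=\|\Sigma^{1/2}(\hat w-w)\|$. Then
$$\operatorname{Coverage}(\hat f)=C_p\big(\operatorname{Err}(\hat w)^2,\hat b\big),\qquad C_p(v,b):=\mathbb E\,F_p(b+\sqrt v\,G). \tag{2}$$

**Noise distributions.** We work near an arbitrary reference density $\phi$, which estimators may know.

**Assumption A.** The density $\phi$ is smooth and bounded, each of its derivatives is bounded, and $\int z^4\phi(z)\,dz<\infty$.

Fix any integer $s\ge1$ and any $L>0$. For $\varepsilon\in(0,1]$, let $\mathcal P_\varepsilon$ be the set of densities $p$ with
$$\|p-\phi\|_\infty\le\varepsilon,\qquad \int(1+z^4)|p-\phi|\le\varepsilon,\qquad \|(p-\phi)^{(s)}\|_\infty\le L .$$
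Infima and suprema over $(w,p)$ range over $\mathbb R^d\times\mathcal P_\varepsilon$.

**The critical scale.** Let $h$ denote differential entropy, and define
$$\tau_\star=\arg\min_{\tau>0}\big\{h(z+\tau G)-\kappa\log\tau\big\},\qquad z\sim\phi. \tag{3}$$

**Assumption B.** The minimizer in (3) is unique.

A minimizer always exists (see Lemma A.2). The minimum is concave in $\kappa$, and each minimizer $\tau$ gives a supergradient $-\log\tau$. Hence, for every $\phi$, Assumption B excludes at most countably many values of $\kappa$. For Gaussian noise of variance $\sigma^2$ it always holds, and $\tau_\star^2=\sigma^2\kappa/(1-\kappa)$. Both assumptions are in force from now on.

## 3 Accurate linear quantiles are hard to calibrate

For a linear quantile function $\hat f(x)=\hat w^\top x+\hat b$, consider the event
$$\mathcal S(t,r)=\big\{\operatorname{Err}(\hat w)\le t\ \text{ and }\ |\operatorname{Coverage}(\hat f)-\alpha|\le r\big\}.$$

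**Theorem 1 (Trade-off between accuracy and coverage).** *Let $\rho,t,\gamma>0$, and put $a=\min\{1,t^2/\tau_\star^2\}$.*

*(a) If $t<\rho\tau_\star$, then for every $\varepsilon$ and every estimator, $\inf_{w,p}\mathbb P(\operatorname{Err}(\hat w)\le t)\to0$.*

*(b) For every $\varepsilon$ and every estimator,*
$$\inf_{w,p}\ \mathbb P\big(\mathcal S(t,n^{-a/2-\gamma})\big)\to0 .$$

*(c) If $t>\rho\tau_\star$, then for some $\varepsilon>0$ and some estimator,*
$$\inf_{w,p}\ \mathbb P\big(\mathcal S(t,n^{-a/2+\gamma})\big)\to1 .$$

Section 5 outlines the argument, and Appendix D contains the proof.

**Implications.** The best attainable test error is $\rho\tau_\star$. If $\rho\ge1$, which includes the training distribution, this accuracy is compatible with coverage error $n^{-1/2+o(1)}$. If $\rho<1$, the exponent $a/2$ falls to $\rho^2/2$ as $t$ decreases to its best value. To recover the exponent $1/2$, an algorithm must accept a test error that is $1/\rho$ times larger than necessary.

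For example, take standard Gaussian $\phi$ and $\kappa=0.1$, and fix half of the test features at zero. The best squared test error is $1/18$, and at this accuracy the optimal coverage error is $n^{-1/4+o(1)}$. Reaching $n^{-1/2+o(1)}$ requires doubling the squared error to $1/9$, which is its optimal value on the whole population.

**Comparison with existing theory.** Theorem 2 of [2] shows that slope error damages coverage when the intercept is held at its true value. When the intercept must be learned, slope error has a second effect in the opposite direction. It smooths the function $C_p$ in (2), which makes that function easier to estimate. Theorem 1 shows that no algorithm can avoid relying on this smoothing.

Further regularity of the noise does not help. The exponent is independent of $s$ and $L$. Moreover, the densities used in part (b) satisfy the smoothness assumption of [2], with derivative bounds uniform in $n$.

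**Computation.** For general $\phi$, the slope estimator in part (c) uses an exponential search. For centred Gaussian $\phi$, least squares can take its place.

## 4 Understanding the source of the trade-off

The trade-off has two ingredients: the intercept is hard to estimate, and a linear function can smooth the noise only by a Gaussian. We examine them in turn. The proofs are in Appendix E.

### 4.1 Effect of the intercept

When $\Sigma=0$, the coverage is $F_p(\hat b)$. This is also the coverage obtained by pairing $\hat b$ with the true slope. Corollary 1 of [2] shows that for quantile regression it generally does not converge to $\alpha$. The next result gives the best possible improvement. It involves the Favard constants
$$\mathcal K_{s+1}=\frac4\pi\sum_{j\ge0}\frac{(-1)^{js}}{(2j+1)^{s+2}},$$
of which the first is $\mathcal K_2=\pi^2/8$.

**Theorem 2 (Exact limit of intercept correction).** *Let $M_\star=\mathcal K_{s+1}L\,\tau_\star^{s+1}$. For an estimator $\hat b$, put*
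$$\mathcal R_n(M)=\sup_{w,p}\ \mathbb P\Big(|F_p(\hat b)-\alpha|\ge M(\log n)^{-(s+1)/2}\Big).$$

*(a) If $M<M_\star$, then $\liminf\mathcal R_n(M)\ge1/2$ for every $\varepsilon$ and every estimator.*

*(b) If $M>M_\star$, then $\mathcal R_n(M)\to0$ for some $\varepsilon>0$ and some estimator.*

Thus $\phi$ and $\kappa$ affect the optimal coverage error only through the optimal slope error $\tau_\star$.

### 4.2 Effect of linearity

**Theorem 3 (A vanishing nonlinearity removes the trade-off).** *Let $\rho,\gamma>0$ and $t>\rho\tau_\star$. There are $\varepsilon>0$ and an estimator $\hat f(x)=\hat w^\top x+\hat b+\hat g(x)$ such that $\mathbb E_{x\sim\mathsf N(0,\Sigma)}\,\hat g(x)^2=O(1/\log n)$ and*
$$\inf_{w,p}\ \mathbb P\Big(\operatorname{Err}(\hat w)\le t\ \text{ and }\ |\operatorname{Coverage}(\hat f)-\alpha|\le n^{-1/2+\gamma}\Big)\to1 .$$

We choose $\hat g(x)$ to have a compactly supported characteristic function. It then deletes the frequencies of the noise that the data cannot reveal, whereas a Gaussian only damps them.

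## 5 Proof overview of Theorem 1

**Hiding high frequencies.** Take $\tau$ slightly below $\tau_\star$, and let $\omega=\sqrt{\log n}/\tau$. We mix a small symmetric, heavy-tailed component into the noise and perturb it at frequencies above $\omega$. Theorem B.1 shows that no test detects the perturbation. By (2), it moves the coverage by roughly $e^{-t^2\omega^2/2}=n^{-t^2/(2\tau^2)}$, which is the lower bound.

**Geometry of the posterior.** A second-moment calculation bounds the contribution of any $k$ samples in terms of
$$\mathbb E\exp\big(-k\omega^2\|w-w'\|^2/2\big),$$
where $w,w'$ are independent posterior draws. If $\|w-w'\|^2\ge2\tau^2$, this is at most $n^{-k}$, which offsets the number of sets of $k$ samples. Because there are exponentially many sets, the distance bound must fail with exponentially small probability.

The theorem of [3] gives only convergence in probability. We strengthen it by deleting all heavy balls from the posterior. If the deleted balls carried appreciable mass, a validation sample could select among them and beat the optimal error.

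**Attaining the bound.** We construct a slope estimator with error close to $\tau_\star$, uniformly over $\mathcal P_\varepsilon$, and deconvolve its held-out residuals. We then add a random vector to the slope so that its test error is just below $t$, and solve for the intercept.

## 6 Conclusion

We have determined how far the coverage error of a linear quantile function can be reduced in the model of Bai et al. On test populations more concentrated than the training data, accuracy and coverage compete, and the rate of exchange is set by the optimal slope error. Our results concern Gaussian inputs and coverage conditional on the learned function. Other designs, and the exponents attainable in polynomial time for general noise, remain open.

## A Technical tools

Constants $c,C$ do not depend on $n$. We write $\mathcal Fu(\xi)=\int e^{-i\xi z}u(z)\,dz$ for the Fourier transform, $\mu_R=\mathsf N(0,R^2I_d/d)$, and $\phi_\Delta=\phi*\mathsf N(0,\Delta)$.

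### A.1 The optimal slope error

For a density $g$, define
$$H_{g,R,\kappa'}(\tau)=h(z+\tau G)-\kappa'\log\tau+\frac{\kappa'\tau^2}{2R^2},\qquad z\sim g,\quad 0<\tau\le R .$$

**Proposition A.1** ([3, Theorem 2; see equations (3)–(7) there]). *Let $R>0$, and let $g$ be the density of $z'+\sqrt\Delta\,G$, where $\Delta>0$ and $\mathbb Ez'^4<\infty$. For almost every $\kappa'>0$, the function $H_{g,R,\kappa'}$ has a unique minimizer $\bar\tau$, and the following holds. Draw $w\sim\mu_R$ and $N$ samples from (1) with noise $g$, where $d/N\to\kappa'$. If $w'$ is drawn from the posterior, then $|\langle w,w'\rangle|\to R^2-\bar\tau^2$ in probability.*

We call such $\kappa'$ *admissible*. To match the notation of [3], write their overlap as $q=R^2-\tau^2$. For our prior and channel, their potential is
$$\tfrac12\tau^2r-\tfrac12\log(1+R^2r)-h(z+\tau G)/\kappa'.$$
Its infimum over $r\ge0$ equals $\frac12-\log R-H_{g,R,\kappa'}(\tau)/\kappa'$.

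**Lemma A.2.** *Let $g_j$ be uniformly bounded densities with bounded second moments that converge weakly to $\phi$. Let $R_j\to\infty$ and $\kappa_j\to\kappa$. Then any minimizers of $H_j=H_{g_j,R_j,\kappa_j}$ converge to $\tau_\star$.*

*Proof.* Suppose $\tau_j\to\tau>0$, and let $f_j=g_j*\mathsf N(0,\tau_j^2)$. These densities are uniformly bounded and converge pointwise. We have $|f_j\log f_j|\le Cf_j^{2/3}$, and Hölder's inequality gives
$$\int_{|z|>T}f_j^{2/3}\le\Big(\int z^2f_j\Big)^{2/3}\Big(\int_{|z|>T}z^{-4}\Big)^{1/3}\le C/T.$$
So the entropies converge, and $H_j(\tau_j)$ tends to the objective in (3) at $\tau$.

Also $H_j(\tau)\ge\max\{-C,\log\tau\}-\kappa_j\log\tau$. This diverges at $0$ and at $\infty$, uniformly in large $j$. Hence the minimizers stay in a compact subset of $(0,\infty)$, and each limit point minimizes (3). The same estimates show that (3) has a minimizer. ∎

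**Lemma A.3.** *Consider the setting of Proposition A.1, with $\kappa'$ admissible.*

*(a) For any $\Sigma$ as in Section 2 and any $t<\rho\bar\tau$, every estimator has $\mathbb P(\|\Sigma^{1/2}(\hat w-w)\|\le t)\to0$.*

*(b) For $\tau>\bar\tau$, some randomized rule outputs a list of bounded length that contains a point within $\tau$ of $w$ with probability tending to one.*

*Proof.* Let $w_1,\dots,w_k$ be independent posterior draws. Each pair has the law of $(w,w')$, and $\|w_i\|\to R$ in probability.

(a) For $i\ne j$ we have $\|w_i-w_j\|^2\ge2\bar\tau^2-o_P(1)$. The law of $w_i-w_j$ is rotation invariant, so
$$\|\Sigma^{1/2}(w_i-w_j)\|^2\ge2\rho^2\bar\tau^2-o_P(1).$$
Suppose the probability in (a) is at least $c$ along a subsequence. By Jensen's inequality, with probability at least $c^k$ all $k$ draws satisfy $\|\Sigma^{1/2}(\hat w-w_i)\|\le t$. On that event,
$$\frac1{2k^2}\sum_{i,j}\|\Sigma^{1/2}(w_i-w_j)\|^2\le t^2.$$
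Thus $(1-1/k)\rho^2\bar\tau^2\le t^2$, which is false for large $k$.

(b) List the $2^k$ vectors $k^{-1}\sum_i\pm w_i$, and put $q=R^2-\bar\tau^2$. If the signs are those of $\langle w_i,w\rangle$, the squared distance to $w$ is at most
$$R^2-2q+q+R^2/k+o_P(1)=\bar\tau^2+R^2/k+o_P(1).$$
Take $k$ large. ∎

### A.2 Held-out samples

In the next two lemmas, $\lambda>0$ is fixed and we have $m\ge\lfloor\lambda n\rfloor$ fresh samples from (1), with $\mathbb Ez^4\le m_4$.

**Lemma A.4.** *For $0<\tau_1<\tau_2$ there is $c=c(\lambda,m_4,\tau_1,\tau_2)>0$ with the following property. Suppose a fixed list of at most $e^{cn}$ vectors has a member within $\tau_1$ of $w$. Then the member with the least residual sum of squares is within $\tau_2$ of $w$ with probability tending to one, uniformly in the list, $w$ and the noise law.*

*Proof.* Let $X$ be the design and $\mathbf z$ the noise vector. A candidate with error $e$ has residual sum of squares $\|\mathbf z\|^2+\|Xe\|^2-2\mathbf z^\top Xe$. Here $\|Xe\|^2\sim\|e\|^2\chi^2_m$, and given $\mathbf z$ we have $\mathbf z^\top Xe\sim\mathsf N(0,\|\mathbf z\|^2\|e\|^2)$. By Chebyshev's inequality, $\|\mathbf z\|^2/m\le\sqrt{m_4}+1$ with probability tending to one.

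Fix $\eta>0$. If $c$ is small enough, a union bound shows that with probability tending to one every candidate satisfies
$$\big|m^{-1}(\|Xe\|^2-2\mathbf z^\top Xe)-\|e\|^2\big|\le\eta(\|e\|^2+1).$$
The selected candidate then has $(1-\eta)\|e\|^2\le(1+\eta)\tau_1^2+2\eta$. Take $\eta$ small. ∎

The following moment estimator is of the kind used in [7].

**Lemma A.5.** *Fix $\bar w\in\mathbb R^d$ and $A\succeq0$, with $\|w\|$, $\|A\|_{\rm op}$ and $v=(w-\bar w)^\top A(w-\bar w)$ bounded. Then*
$$\hat v=\frac1{m(m-1)}\sum_{i\ne j}(y_ix_i-\bar w)^\top A(y_jx_j-\bar w)$$
*satisfies $\mathbb E(\hat v-v)^2\le C/n$.*

*Proof.* The vector $yx$ has mean $w$ and covariance $V=(\mathbb Ez^2+\|w\|^2)I+ww^\top$. So $\hat v$ is unbiased, and its variance is
$$\frac4m(w-\bar w)^\top AVA(w-\bar w)+\frac{2\operatorname{tr}((AV)^2)}{m(m-1)}\le\frac Cm+\frac{Cd}{m^2}.\qquad∎$$

### A.3 From balls to pairs

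The factor $2$ in the next lemma is needed for the sharp exponent. The proof uses the counting argument of [15].

**Lemma A.6.** *Let $0<\tau_0<\tau_1$, and let $k\ge2$ be an integer with $k\tau_0/(k-1)<\tau_1$. If a probability measure $\pi$ on $\mathbb R^d$ gives mass at most $\zeta$ to every open ball of radius $\tau_1$, then*
$$\pi^{\otimes2}\big(\|w-w'\|^2\le2\tau_0^2\big)\le(2k\zeta)^{1/k^2}.$$

*Proof.* Call the left side $q$. Draw $w_1,\dots,w_k,w_1',\dots,w_k'$ independently from $\pi$. Two applications of Jensen's inequality show that, with probability at least $q^{k^2}$, we have $\|w_i-w_j'\|^2\le2\tau_0^2$ for all $i,j$.

The average of these $k^2$ squared distances is at least the sum of the empirical variances of the two groups. So on this event one group has variance at most $\tau_0^2$, and one of its points is within $\tau_0$ of the group mean. That point is within $k\tau_0/(k-1)$ of the mean of the other $k-1$ points of its group. For each of the $2k$ points, this has probability at most $\zeta$. Hence $q^{k^2}\le2k\zeta$. ∎

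## B High-frequency perturbations are undetectable

Let $\psi$ be the density proportional to $(1+z^2)^{-3}$. It satisfies
$$W(u)^{-1}\le\frac{\psi(z-u)}{\psi(z)}\le W(u),\qquad W(u):=8(1+u^2)^3. \tag{4}$$

**Theorem B.1.** *Let $0<\tau<\tau_\star$, $\eta>0$ and $\omega=\sqrt{\log n}/\tau$. There exist $\Delta,\delta\in(0,\eta)$ and $R,\lambda>0$ with the following property. Fix $z_0\in\mathbb R$, and put*
$$p_0=(1-\delta)\phi_\Delta+\delta\,\psi(\cdot-z_0).$$
*Let $u_n$ be odd Schwartz functions such that*
$$\mathcal Fu_n=0\text{ on }[-\omega,\omega],\qquad \sup_z(1+z^2)^k|u_n(z)|\to0\ \text{ for every }k. \tag{5}$$
*Then $p_n=p_0+u_n(\cdot-z_0)$ is a positive density for large $n$. If $w\sim\mu_R$, the laws of $N=n+\lceil\lambda n\rceil$ samples under noise $p_n$ and under noise $p_0$ have total variation distance tending to zero.*

When applying the theorem we will use one further fact. As $\eta\to0$ with $z_0$ bounded, $p_0$ and each of its derivatives converge uniformly to those of $\phi$. By Scheffé's lemma, also $\int(1+z^4)|p_0-\phi|\to0$.

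*Proof.* The function $p_n$ integrates to one because $u_n$ is odd. It is positive for large $n$ because (5) gives $|u_n|\le\delta\psi/2$.

Fix $\tau<\tau_0<\tau_1<\tau_2<\tau_\star$. By Lemma A.2, we can choose $\Delta<\eta$, $R$ and an admissible $\kappa'<\kappa$ such that $\bar\tau>\tau_2$ for $g=\phi_\Delta$. Choose $\lambda>0$ with $(1+3\lambda)\kappa'<\kappa$. We choose $\delta$ in Step 2.

**Step 1. Deleting heavy balls.** Let $D$ consist of $N$ samples with noise $\phi_\Delta$, and let $\Pi_D$ be the posterior. Take $c$ from Lemma A.4.

Start from the set $\{\|w\|\le2R\}$. As long as some open ball of radius $\tau_1$ with rational centre contains remaining $\Pi_D$-mass above $e^{-cn}$, delete the first such ball in a fixed enumeration. This stops after at most $e^{cn}$ deletions. Call the remaining set $A_D$. By Fatou's lemma, $\Pi_D(A_D\cap B)\le e^{-cn}$ for every open ball $B$ of radius $\tau_1$.

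Use $\lceil\lambda n\rceil$ further samples to select among the centres of the deleted balls. By Lemma A.4, the result is within $\tau_2$ of $w$ with probability at least $\mathbb P(w\text{ lies in a deleted ball})-o(1)$. This estimator uses fewer than $d/\kappa'$ samples. By Lemma A.3(a) with $\Sigma=I$, its success probability tends to zero. Since also $\mathbb P(\|w\|>2R)\to0$, we obtain
$$\mathbb E\,\Pi_D(A_D^c)\to0. \tag{6}$$

When $\Pi_D(A_D)\ge1/2$, apply Lemma A.6 to $\pi=\Pi_D(\cdot\mid A_D)$. For some $c_1>0$ and all large $n$,
$$\pi(\|w\|\le2R)=1,\qquad \pi^{\otimes2}(\mathcal N)\le e^{-2c_1n},\quad\text{where }\mathcal N=\{\|w-w'\|^2\le2\tau_0^2\}. \tag{7}$$
The constant $c_1$ does not depend on $\delta$.

**Step 2. A few more samples preserve (7).** Fix any $\pi$ satisfying (7), and let $m=\lceil2\delta N\rceil$. Draw $w\sim\pi$ and $j\le m$ samples with noise $\psi$. Let $\ell(w)=\prod_{i\le j}\psi(y_i-w^\top x_i)$, and let $\pi_j$ be the posterior. Jensen's inequality gives $1/\int\ell\,d\pi\le\int\ell^{-1}d\pi$. Therefore
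$$
\begin{aligned}
\mathbb E\,\pi_j^{\otimes2}(\mathcal N)
&=\mathbb E_X\int\frac{\int_{\mathcal N}\ell(w)\ell(w')\,d\pi^{\otimes2}}{\int\ell\,d\pi}\,dy\\
&\le\int\mathbf 1_{\mathcal N}(w,w')\left(\mathbb E_x\int\frac{\psi(y-w^\top x)\,\psi(y-w'^\top x)}{\psi(y-w''^\top x)}\,dy\right)^{j}d\pi^{\otimes3}.
\end{aligned}
$$
By (4), the expression in parentheses is at most a constant $C_R\ge1$. Choose $\delta<\eta$ so small that $m\le n$ and $C_R^m\le e^{c_1n}$ for large $n$. Then
$$\mathbb E\,\pi_j^{\otimes2}(\mathcal N)\le e^{-c_1n}\qquad(0\le j\le m). \tag{8}$$

**Step 3. The second moment.** Put $u=u_n/\delta$. Let $Q_0$ and $Q_1$ be the laws of $m$ samples with $w\sim\pi$ and noise $\psi$ and $\psi+u$, respectively. Expectations in this step are under $Q_0$. Expanding the likelihood ratio gives
$$\frac{dQ_1}{dQ_0}=\sum_{S\subseteq[m]}\Lambda_S,\qquad \Lambda_S=\mathbb E\Big[\prod_{i\in S}\frac u\psi(y_i-w^\top x_i)\ \Big|\ \text{all }m\text{ samples}\Big].$$
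The map $(x_i,y_i)\mapsto(-x_i,-y_i)$ preserves both $Q_0$ and the posterior. It multiplies $\Lambda_S$ by $-1$ if $i\in S$ and leaves it unchanged otherwise. So the $\Lambda_S$ are orthogonal, and
$$\chi^2(Q_1\|Q_0)=\sum_{S\ne\emptyset}\mathbb E\Lambda_S^2.$$

Fix $S$ with $|S|=k\ge1$. Let $\pi_S$ be the posterior given the samples outside $S$, which is independent of $(x_i)_{i\in S}$. For $y\in\mathbb R^S$, define
$$V(y)=\int\prod_{i\in S}u(y_i-w^\top x_i)\,d\pi_S,\qquad Z(y)=\int\prod_{i\in S}\psi(y_i-w^\top x_i)\,d\pi_S .$$
Then $\Lambda_S=V/Z$, and $Z$ is the conditional density of $(y_i)_{i\in S}$. Put $\beta=1-\tau^2/\tau_0^2\in(0,1)$. By Hölder's inequality,
$$\mathbb E\Lambda_S^2=\mathbb E\int\frac{V^2}Z\le\Big(\mathbb E\int V^2\Big)^{1-\beta}\Big(\mathbb E\int V^2Z^{-1/\beta}\Big)^{\beta}. \tag{9}$$

For the second factor, apply Jensen's inequality to $V^2$ and to $Z^{-1/\beta}$, and then use (4):
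$$\mathbb E\int V^2Z^{-1/\beta}\le\sup_{\|e\|\le4R}\Big(\mathbb E_x\int u(z)^2\psi(z+e^\top x)^{-1/\beta}dz\Big)^k\le\Big(C\int u^2\psi^{-1/\beta}\Big)^k .$$

For the first factor, use Plancherel's identity and integrate over the Gaussian inputs in $S$:
$$\mathbb E\int V^2=\frac1{(2\pi)^k}\int\prod_{i\in S}|\mathcal Fu(\xi_i)|^2\ \mathbb E\int e^{-\|\xi\|^2\|w-w'\|^2/2}\,d\pi_S^{\otimes2}\ d\xi .$$
The integrand vanishes unless $\|\xi\|^2\ge k\omega^2$. Splitting according to $\mathcal N$ and using (8), we get
$$\mathbb E\int V^2\le\|u\|_2^{2k}\big(e^{-k\omega^2\tau_0^2}+e^{-c_1n}\big).$$

Let $\zeta_n=\max\{\|u\|_2^2,\ C\int u^2\psi^{-1/\beta}\}$, which tends to zero by (5). Since $(1-\beta)\omega^2\tau_0^2=\log n$, inequality (9) yields
$$\mathbb E\Lambda_S^2\le\zeta_n^k\big(n^{-k}+e^{-(1-\beta)c_1n}\big).$$
Summing over $S$ and using $m\le n$,
$$\chi^2(Q_1\|Q_0)\le e^{\zeta_n}-1+e^{\zeta_nn-(1-\beta)c_1n}\to0, \tag{10}$$
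uniformly over all $\pi$ satisfying (7).

**Step 4. Returning to the mixture.** Consider the larger experiment that draws $w\sim\mu_R$ and reveals $D$ together with $m$ samples whose noise is either $\psi$ or $\psi+u$. Given $D$, replacing $\Pi_D$ by $\Pi_D(\cdot\mid A_D)$ changes either law by at most $\Pi_D(A_D^c)$ in total variation. By (6) and (10), the two laws of the larger experiment are at distance $o(1)$.

Now toss $N$ independent coins with heads probability $\delta$. On tails, take the next sample from $D$. On heads, take the next of the $m$ samples and add $z_0$ to its response. Unless there are more than $m$ heads, which has probability $o(1)$, this produces $N$ samples with noise $p_0$ or $p_n$, respectively. Data processing completes the proof. ∎

## C Construction of the estimators

In all upper bounds, $o_P$ and $O_P$ are uniform over $(w,p)$. We abbreviate "with probability tending to one, uniformly" to w.h.p.

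### C.1 The slope

Lemma A.3(b) requires a known noise law and a Gaussian prior. We remove both requirements.

**Proposition C.1.** *For every $\tau>\tau_\star$ there are $\varepsilon,\lambda>0$ and an estimator that uses at most $(1-\lambda)n$ samples, such that $e=\hat w-w$ has a rotation-invariant law and $\|e\|\le\tau$ w.h.p.*

*Proof.* Fix $\tau_1\in(\tau_\star,\tau)$. Let $\phi^T$ be $\phi$ conditioned on the set $\{|z|\le T,\ \phi(z)\ge1/T\}$, and let $g_T=\phi^T*\mathsf N(0,1/T)$. By Lemma A.2 there is $\lambda>0$, with $\kappa<1-5\lambda$, such that the following holds. For all large $T,R$ and all $\kappa'\in[\kappa,\kappa/(1-5\lambda)]$, every minimizer of $H_{g_T,R,\kappa'}$ is below $\tau_1$. Take $c$ from Lemma A.4 for the radii $\tau_1<\tau$, with $m_4=1+\int z^4\phi$.

Let $w_{\rm ls}$ be the least-squares estimator on the first $n_1=\lfloor(1-2\lambda)n\rfloor$ samples. The smallest singular value of their design is $(\sqrt{1-2\lambda}-\sqrt\kappa+o_P(1))\sqrt n$. So $\|w_{\rm ls}-w\|\le C_0$ w.h.p., where $C_0=C_0(\kappa,\lambda,m_4)$. Now choose, in this order:

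1. a large $R$ with $C_0^2/R^2\le c/3$;
2. $\delta\in(0,\lambda/2)$ such that at most $e^{cn/3}$ subsets of $[n_1]$ have size at most $2\delta n$;
3. a large $T$, and then $\varepsilon>0$, such that every $p\in\mathcal P_\varepsilon$ satisfies $p\ge(1-\delta)\phi^T$;
4. an admissible $\kappa'\in(\kappa/(1-4\lambda),\kappa/(1-5\lambda))$.

The third choice is possible because $p\ge(1-\varepsilon T)\phi$ wherever $\phi\ge1/T$. Put $N=\lfloor d/\kappa'\rfloor$. Let $\mathcal L$ be the list rule of Lemma A.3(b) for noise $g_T$ and radius $\tau_1$, with its random seed drawn once.

View $p$ as a mixture with weight $1-\delta$ on $\phi^T$, and call the samples from that component *clean*. W.h.p., at most $2\delta n$ of the first $n_1$ samples are not clean, which leaves at least $N$ clean ones. Add independent $\mathsf N(0,1/T)$ noise to the $n_1$ responses. The first $N$ clean samples then have a Gaussian design $X^\circ$ and independent noise $\mathbf z^\circ\sim g_T^{\otimes N}$. By Lemma A.3(b) and Markov's inequality, the set
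$$\mathcal W=\{w':\ \mathcal L(X^\circ,X^\circ w'+\mathbf z^\circ)\text{ has a member within }\tau_1\text{ of }w'\}$$
has $\mu_R(\mathcal W)\ge1/2$ w.h.p. On this event, the Cauchy–Schwarz inequality gives, simultaneously for all $\|w_0\|\le C_0$,
$$\mathbb P_{\tilde w\sim\mu_R}(w_0+\tilde w\in\mathcal W)\ge\mu_R(\mathcal W)^2e^{-d\|w_0\|^2/R^2}\ge\tfrac14e^{-cn/3}.$$
Draw $\lceil ne^{cn/3}\rceil$ independent vectors $\tilde w\sim\mu_R$. W.h.p., one of them satisfies $w-w_{\rm ls}+\tilde w\in\mathcal W$.

For each $\tilde w$ and each subset of $[n_1]$ of size at most $2\delta n$, proceed as follows. Delete the subset and keep the first $N$ remaining samples. Add $(\tilde w-w_{\rm ls})^\top x_i$ to their responses, apply $\mathcal L$, and translate its output by $w_{\rm ls}-\tilde w$. The union of these lists has at most $e^{cn}$ members for large $n$, and w.h.p. one member is within $\tau_1$ of $w$. Select from this union by Lemma A.4, using the next $\lfloor\lambda n\rfloor$ samples.

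The procedure is translation equivariant, so its error depends only on the inputs, noises and seeds. To make the error rotation invariant, run it on the inputs $Ox_i$, with $O$ an independent uniform orthogonal matrix, and multiply the output by $O^\top$. ∎

### C.2 The noise distribution

Condition on the estimator of Proposition C.1, and suppose $\|e\|\le\tau$. The $m\ge\lambda n$ unused residuals $\tilde y_j=y_j-\hat w^\top x_j$ follow model (1) with slope $-e$. Apply Lemma A.5 to them with $\bar w=0$. Taking $A=I$ and $A=\Sigma$ gives estimates $\hat\sigma^2$ of $\|e\|^2$ and $\hat v$ of $e^\top\Sigma e$, each with mean squared error $O(1/n)$. Clip $\hat\sigma^2$ to $[0,\tau^2]$, and estimate $\mathcal Fp$ by
$$\hat P(\xi)=e^{\hat\sigma^2\xi^2/2}\cdot\frac1m\sum_je^{-i\xi\tilde y_j}.$$
For a bounded, real, even function $k$ with compact support, define
$$U_k(b)=\frac1{2\pi}\int k(\xi)\,e^{i\xi b}\,\frac{\mathcal Fp(\xi)-\mathcal F\phi(\xi)}{i\xi}\,d\xi .$$
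Define $\hat U_k$ in the same way, with $\hat P$ in place of $\mathcal Fp$. The fraction in $U_k$ is the Fourier transform of the integrable function $F_p-F_\phi$. The function $\hat U_k$ is real and continuous, and it vanishes at $\pm\infty$.

**Lemma C.2.** *We have*
$$\mathbb E\|\hat U_k-U_k\|_\infty\le Cn^{-1/2}\int|k(\xi)|(1+|\xi|)\,e^{\tau^2\xi^2/2}\,d\xi.$$

*Proof.* The variable $e^{-i\xi\tilde y_j}$ has mean $\mathcal Fp(\xi)e^{-\|e\|^2\xi^2/2}$ and variance at most $\xi^2\,\mathbb E\tilde y_j^2$. Also,
$$\big|e^{(\hat\sigma^2-\|e\|^2)\xi^2/2}-1\big|\le\tfrac12\big|\hat\sigma^2-\|e\|^2\big|\,\xi^2e^{\tau^2\xi^2/2}.$$
Hence $\mathbb E|\hat P(\xi)-\mathcal Fp(\xi)|\le Cn^{-1/2}(|\xi|+\xi^2)e^{\tau^2\xi^2/2}$. Divide by $|\xi|$ and integrate against $|k|$. ∎

## D Proof of Theorem 1

### D.1 Proof of part (a)

By Lemma A.2, choose $\Delta$, $R$ and an admissible $\kappa'<\kappa$ such that $\phi_\Delta\in\mathcal P_\varepsilon$ and $\rho\bar\tau>t$. Then apply Lemma A.3(a). ∎

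### D.2 Proof of part (b)

Write $r_n=n^{-a/2-\gamma}$. Second moments are bounded on $\mathcal P_\varepsilon$. So by (2) and Chebyshev's inequality, there is $B\ge1$ such that $\mathcal S(t,r_n)$ implies $|\hat b|\le B$ for large $n$. Fix an integer $J$. It suffices to bound the infimum by $1/J+o(1)$.

**The case $t<\tau_\star$.** Decreasing $\gamma$ only enlarges the event, so we may assume $a/2+\gamma<1/2$. Choose $\tau<\tau_\star$ with $t^2/(2\tau^2)\le a/2+\gamma/4$. Apply Theorem B.1 with $z_0=0$, taking $\eta$ so small that $p_0\in\mathcal P_{\varepsilon/2}$ and $\|(p_0-\phi)^{(s)}\|_\infty\le L/2$.

Let $\nu$ be a smooth even density supported in $[-1,1]$, and let $\chi=\mathcal F\nu$. An estimator could place $\hat b$ at a zero of a single oscillating perturbation, so we use two. Put $\omega_1=\omega+1$ and $\omega_2=\omega+1+1/B$. For $l=1,2$, define
$$T_l(z)=n^{-\gamma/4}\chi(z/\omega^3)\cos(\omega_lz)=n^{-\gamma/4}\int\nu(\xi)\cos\big((\omega_l+\xi/\omega^3)z\big)\,d\xi .$$
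For $1\le i,j\le J$, the function $iT_1'+jT_2'$ is odd and satisfies (5). Each of its Schwartz seminorms is at most $n^{-\gamma/4}$ times a power of $\log n$. So $p_{ij}=p_0+iT_1'+jT_2'$ belongs to $\mathcal P_\varepsilon$ for large $n$.

We have $C_{p_{ij}}=C_{p_0}+iS_1+jS_2$, where $S_l(v,b)=\mathbb E\,T_l(b+\sqrt vG)$. Uniformly over $0\le v\le t^2$ and $|b|\le B$,
$$S_l(v,b)=n^{-\gamma/4}e^{-v\omega_l^2/2}\big(\cos(\omega_lb)+O(\omega^{-2})\big).$$
If $|b|\le1/\omega_1$, then $\cos(\omega_1b)\ge\cos1$. Otherwise,
$$|\cos(\omega_1b)|+|\cos(\omega_2b)|\ge|\sin(b/B)|\ge\frac1{2B\omega_1}.$$
In both cases, for large $n$,
$$\max_l|S_l(v,b)|\ge n^{-a/2-\gamma/2-o(1)}>4r_n. \tag{11}$$

Draw $w\sim\mu_R$ and $N$ samples, and run the estimator on the first $n$. On the remaining samples, compute $\hat v$ from Lemma A.5 with $\bar w=\hat w$ and $A=\Sigma$, and clip it to $[0,t^2]$. The events
$$E_{ij}=\big\{|\hat b|\le B,\ \ |C_{p_{ij}}(\hat v,\hat b)-\alpha|\le2r_n\big\}$$
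depend only on the data and the estimator's seed. If $|S_1(\hat v,\hat b)|>4r_n$, then for each $j$ at most one $E_{ij}$ occurs. The symmetric statement holds for $S_2$. So by (11), at most $J$ of the $J^2$ events occur together.

On the event $\{\operatorname{Err}(\hat w)\le t,\ \|w\|\le2R\}$, Lemma A.5 gives $\hat v-\operatorname{Err}(\hat w)^2=O_P(n^{-1/2})=o_P(r_n)$. Moreover, $|\partial_vC_{p_{ij}}|\le\|p_{ij}'\|_\infty/2=O(1)$. Write $\bar{\mathbb P}_p$ for probability under noise $p$ and $w\sim\mu_R$. Using Theorem B.1 for the equality, we obtain
$$\bar{\mathbb P}_{p_{ij}}\big(\mathcal S(t,r_n)\big)\le\bar{\mathbb P}_{p_{ij}}(E_{ij})+o(1)=\bar{\mathbb P}_{p_0}(E_{ij})+o(1).$$
The average of the right side over $i,j$ is at most $1/J+o(1)$.

**The case $t\ge\tau_\star$.** Here $a=1$. Fix $w=0$, and take $p_0=(1-\delta)\phi+\delta\psi$ with $\delta>0$ small. For $1\le j\le J$, let
$$p_j=p_0+jn^{-(1+\gamma)/2}T',\qquad T(z)=e^{-z^2}.$$
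These densities lie in $\mathcal P_\varepsilon$ for large $n$, and $\chi^2(p_j\|p_0)=O(n^{-1-\gamma})$. Hence their $n$-sample laws are all within $o(1)$ of that of $p_0$.

The function $\mathbb E\,T(b+\sqrt vG)$ is bounded away from zero on $v\le t^2$, $|b|\le B$. Since $r_n=o(n^{-(1+\gamma)/2})$, the $J$ success events are disjoint for large $n$. One of them therefore has probability at most $1/J+o(1)$. ∎

### D.3 Proof of part (c)

Choose $t_1<t$ and $\tau>\tau_\star$ such that $\rho\tau<t_1$ and $a_1:=\min\{1,t_1^2/\tau^2\}\ge a-\gamma$. Take $\hat w$ and $\hat v$ from Appendix C. Rotation invariance gives $e^\top\Sigma e\le\rho^2\tau^2+o_P(1)$, so $\hat v<t_1^2$ w.h.p.

Draw an independent uniform unit vector $\theta_0$, and set
$$\theta=\theta_0/\|\Sigma^{1/2}\theta_0\|,\qquad \hat w_1=\hat w+(t_1^2-\hat v)_+^{1/2}\,\theta .$$
We have $\|\Sigma^{1/2}\theta_0\|\to\rho$ in probability and $e^\top\Sigma\theta_0=O_P(n^{-1/2})$. Therefore
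$$\operatorname{Err}(\hat w_1)=t_1+O_P(n^{-1/2}). \tag{12}$$
Since $F_p$ is uniformly Lipschitz, the coverage of $\hat w_1^\top x+b$ is $C_p(t_1^2,b)+O_P(n^{-1/2})$, uniformly in $b$.

Let $\omega=\sqrt{\log n}/\tau$ and $k(\xi)=e^{-t_1^2\xi^2/2}\mathbf 1\{|\xi|\le\omega\}$. By Fourier inversion,
$$\sup_b\big|C_p(t_1^2,b)-C_\phi(t_1^2,b)-U_k(b)\big|\le\frac1\pi\int_{|\xi|>\omega}\frac{e^{-t_1^2\xi^2/2}}{|\xi|}\,d\xi\le Cn^{-t_1^2/(2\tau^2)}.$$
Lemma C.2 gives $\|\hat U_k-U_k\|_\infty=O_P(n^{-a_1/2}\log n)$.

The function $C_\phi(t_1^2,\cdot)+\hat U_k$ is continuous, with limits $0$ and $1$. Let $\hat b$ be the smallest point at which it equals $\alpha$. Then $\hat w_1^\top x+\hat b$ has coverage error $O_P(n^{-a_1/2}\log n)=o_P(n^{-a/2+\gamma})$. By (12), also $\operatorname{Err}(\hat w_1)\le t$ w.h.p. ∎

## E Proofs for Section 4

### E.1 Proof of Theorem 2

**Part (a).** Fix a small $\gamma>0$. We first construct an even Schwartz function $U$ with
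$$\mathcal FU=0\text{ on }[-1,1],\qquad \|U^{(s+1)}\|_\infty\le1,\qquad U(0)\ge(1-\gamma)\mathcal K_{s+1}.$$
Start from the classical Euler spline
$$\frac4\pi\sum_{j\ge0}\frac{(-1)^{js}\cos((2j+1)z)}{(2j+1)^{s+2}}.$$
Its value at zero is $\mathcal K_{s+1}$, and its derivative of order $s+1$ is a square wave with values $\pm1$. Let $T$ be a Fejér mean of high order. Then $T$ is an even trigonometric polynomial with no constant term, $\|T^{(s+1)}\|_\infty\le1$, and $T(0)\ge(1-\gamma/2)\mathcal K_{s+1}$.

With $\chi$ as in Appendix D.2 and $\zeta>0$, the function $T((1+2\zeta)z)\chi(\zeta z)$ has spectrum in $\{|\xi|\ge1+\zeta\}$. Its derivative of order $s+1$ is bounded by $1+O(\zeta)$. Dividing by this bound gives $U$ when $\zeta$ is small.

Choose $\gamma$ and $\tau<\tau_\star$ such that $(1-\gamma)^2\mathcal K_{s+1}L\tau^{s+1}\ge M$. Apply Theorem B.1, with $z_0$ solving
$$(1-\delta)F_{\phi_\Delta}(z_0)+\delta/2=\alpha,$$
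so that $F_{p_0}(z_0)=\alpha$. For small $\eta$ a solution exists and stays bounded. We may therefore assume that $p_0\in\mathcal P_{\varepsilon/2}$ and $\|(p_0-\phi)^{(s)}\|_\infty\le\gamma L$.

The functions $u_n(z)=\pm(1-\gamma)L\omega^{-s}U'(\omega z)$ are odd and satisfy (5). The resulting densities $p_\pm$ lie in $\mathcal P_\varepsilon$ for large $n$, and
$$\pm\big(F_{p_\pm}(z_0)-\alpha\big)=(1-\gamma)L\omega^{-(s+1)}U(0)\ge M(\log n)^{-(s+1)/2}.$$
By monotonicity of the CDFs, the error is at least this large under $p_+$ if $\hat b\ge z_0$, and under $p_-$ if $\hat b<z_0$. By Theorem B.1, these two probabilities sum to $1-o(1)$ when $w\sim\mu_R$.

**Part (b).** We use the Favard–Akhiezer–Krein theorem on the line [1, Chapter V]. It provides a real, even, integrable kernel $K$, with $\mathcal FK$ supported in $[-1,1]$, such that
$$\|f-K*f\|_\infty\le\mathcal K_{s+1}\|f^{(s+1)}\|_\infty$$
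for every bounded $f$ with a bounded derivative of order $s+1$.

Choose $\tau_\star<\tau<\tau'$ with $\mathcal K_{s+1}L\,\tau'^{\,s+1}<M$. Use Appendix C with this $\tau$, and take $\omega=\sqrt{\log n}/\tau'$ and $k(\xi)=\mathcal FK(\xi/\omega)$. Applying the rescaled inequality to $F_p-F_\phi$ gives
$$\|F_p-F_\phi-U_k\|_\infty\le\mathcal K_{s+1}L\,\tau'^{\,s+1}(\log n)^{-(s+1)/2}.$$
By Lemma C.2, $\|\hat U_k-U_k\|_\infty=O_P(n^{-(1-\tau^2/\tau'^2)/2}\log n)$, which is of smaller order. Let $\hat b$ be the smallest solution of $F_\phi(b)+\hat U_k(b)=\alpha$. Then w.h.p.,
$$|F_p(\hat b)-\alpha|\le\|F_p-F_\phi-\hat U_k\|_\infty<M(\log n)^{-(s+1)/2}.\qquad∎$$

### E.2 Proof of Theorem 3

Take $\tau$, $t_1$ and $\hat w_1$ from Appendix D.3, and let $\theta'$ be an independent copy of $\theta$. The density proportional to $(\sin(z/4)/z)^4$ has finite variance, and its characteristic function is supported in $[-1,1]$. Let $\Gamma$ be the increasing map for which $\Gamma(G)$ has this density. Put
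$$\omega=\sqrt{\gamma\log n}/\tau,\qquad \hat g(x)=\Gamma(\theta'^\top x)/\omega .$$
Under the test law, $G'=\theta'^\top x$ is standard Gaussian. Hence $\mathbb E_x\,\hat g(x)^2=O(1/\log n)$.

The covariance of $(\hat w_1-w)^\top x$ with $G'$ is $q=(\hat w_1-w)^\top\Sigma\theta'=O_P(n^{-1/2})$. So we can write
$$(\hat w_1-w)^\top x=qG'+\big(\operatorname{Err}(\hat w_1)^2-q^2\big)^{1/2}G,$$
with $G$ independent of $G'$. Define $\tilde C_p(b)=\mathbb E\,F_p\big(b+t_1G+\Gamma(G')/\omega\big)$. By (12) and the Lipschitz continuity of $F_p$, the coverage of $\hat w_1^\top x+b+\hat g(x)$ is $\tilde C_p(b)+O_P(n^{-1/2})$, uniformly in $b$.

Let $k(\xi)=e^{-t_1^2\xi^2/2}\,\mathbb E\,e^{i\xi\Gamma(G')/\omega}$. This function is supported in $[-\omega,\omega]$, so $\tilde C_p=\tilde C_\phi+U_k$ exactly. Lemma C.2 gives $\|\hat U_k-U_k\|_\infty=O_P(n^{-1/2+\gamma/2}\log n)$. Let $\hat b$ be the smallest solution of $\tilde C_\phi(b)+\hat U_k(b)=\alpha$. Then $\hat f(x)=\hat w_1^\top x+\hat b+\hat g(x)$ has coverage error $o_P(n^{-1/2+\gamma})$, and $\operatorname{Err}(\hat w_1)\le t$ w.h.p. ∎
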